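# A Short Convergence Proof for the Minimal Residual Method with Self-Adjoint and m-Accretive Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the convergence theorem of Awono and Tagoudjeu for a minimal residual solver in Hilbert space. The solver acts on a 2 by 2 operator system attached to the equation $(S+A)\varphi=q$, where $S$ is bounded, self-adjoint and uniformly positive definite and $A$ is m-accretive. Both estimates of the theorem follow from one application of the Cauchy–Schwarz inequality to each row of the system, together with two algebraic identities. The guaranteed reduction factor for the squared residual improves from $(3+\beta)/4$ to $(3+\beta^2)/4$, where $\beta<1$ depends only on the splitting parameter and the spectrum of $S$.

## 1 Introduction

In particle transport, the operator to be inverted is often the sum of a bounded, self-adjoint, uniformly positive definite operator $S$ and an m-accretive operator $A$. Awono and Tagoudjeu [1] studied an alternating iteration based on this splitting, called SAS. It is a Hilbert space counterpart of the Hermitian and skew-Hermitian splitting method [4].

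In [2] they applied a minimal residual algorithm of Orthomin type to the fixed point system of this iteration. Preconditioned variants are the subject of [3]. The main theorem of [2], Proposition 3.4 there, states that the iterates $\mathbf u^k$, their squared residuals $\varepsilon(\mathbf u^k)$ and the solution $\mathbf u^*$ satisfy

$$
\varepsilon(\mathbf u^{k+1})\le\frac{3+\beta}{4}\,\varepsilon(\mathbf u^{k}),
\qquad
\|\mathbf u^{k+1}-\mathbf u^*\|\le\frac{2}{1-\beta}\,\varepsilon(\mathbf u^{k+1})^{1/2},
\tag{1}
$$

with $\beta<1$ as in (3) below. Theirs is the only proof of (1) known to me. It quotes the solvability of the system, and it quotes a one-step estimate of the kind developed in [6], which involves a product of two Rayleigh-type quotients. It then bounds each quotient by a separate quadratic form inequality.

The proof below uses none of these ingredients. The operator of the system has the form $I-J$, and the key is a one-line bound for $I+J$. Each residual is obtained from the preceding one by applying $\frac12(I+J)$ and then two orthogonal projections. The error is obtained from the residual by applying $(I-J^2)^{-1}(I+J)$. These two identities give (1) under the same hypotheses and with better constants. They also show that the system is solvable and that the algorithm cannot break down.

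The devices involved are known. Drăgănescu and Spinu [7, Theorem 2] bound Orthomin by comparison with a fixed Richardson step, for normal matrices. Bardin and Schlottbom [8] compare residual minimization with a contractive source iteration in radiative transfer. Averaging a nonexpansive map with the identity goes back to Krasnosel'skii [9], and squaring a two-cyclic Jacobi operator is classical [10]. The contribution here is the observation that the single operator $I+J$ yields both estimates in (1), although $J$ need not be normal and may have norm one.

Section 2 fixes the hypotheses. Section 3 describes the algorithm and proves the theorem. Section 4 evaluates the bounds for a neutron transport problem, and Section 5 concludes.

## 2 The SAS Iteration Method

Let $H$ be a real or complex Hilbert space, with inner product linear in the first argument. For $q\in H$, consider the problem

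$$
(S+A)\varphi=q,\qquad \varphi\in D(A),
\tag{2}
$$

for linear operators $S$ and $A$ satisfying the hypotheses of [2]:

* $S$ is bounded, self-adjoint and positive definite, in the sense that $(S\varphi,\varphi)\ge m\|\varphi\|^2$ on $H$ for some $m>0$.
* $A$ is m-accretive: $\operatorname{Re}(A\varphi,\varphi)\ge0$ on $D(A)$, and $\alpha I+A:D(A)\to H$ is bijective for every $\alpha>0$.

Fix any $\alpha>0$. The SAS iteration alternates between solving the two equations

$$
(\alpha I+S)\varphi_1=(\alpha I-A)\varphi_2+q,
\qquad
(\alpha I+A)\varphi_2=(\alpha I-S)\varphi_1+q.
$$

Define

$$
S_1=(\alpha I-S)(\alpha I+S)^{-1},\quad
A_1=(\alpha I-A)(\alpha I+A)^{-1},\quad
\beta=\sup_{\lambda\in\sigma(S)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|.
\tag{3}
$$

These operators obey the standard bounds

$$
\|S_1\|\le\beta<1,\qquad \|A_1\|\le1.
\tag{4}
$$

The first follows from the spectral theorem, because $\sigma(S)$ is a compact subset of $(0,\infty)$. The second follows from

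$$
\|(\alpha I+A)\varphi\|^2-\|(\alpha I-A)\varphi\|^2=4\alpha\operatorname{Re}(A\varphi,\varphi)\ge0,
\qquad\varphi\in D(A).
$$

## 3 Minimal Residual Iteration Method

### 3.1 Minimal residual algorithm

Give $H\times H$ the inner product $\langle\mathbf u,\mathbf v\rangle=(u_1,v_1)+(u_2,v_2)$, and write $\|\cdot\|$ for its norm as well. In the variables $u_1=(\alpha I+S)\varphi_1$ and $u_2=(\alpha I+A)\varphi_2$, the two SAS equations become

$$
T_1\mathbf u=\mathbf q,\qquad
T_1=I-J,\qquad
J=\begin{pmatrix}0&A_1\\ S_1&0\end{pmatrix},\qquad
\mathbf q=\begin{pmatrix}q\\ q\end{pmatrix}.
\tag{5}
$$

This is system (18) of [2]. Subtracting one SAS equation from the other gives $2\alpha(\varphi_1-\varphi_2)=0$. Hence, if $\mathbf u$ solves (5), then $(\alpha I+A)^{-1}u_2$ solves (2).

Put $\varepsilon(\mathbf u)=\|\mathbf q-T_1\mathbf u\|^2$. The algorithm of [2] starts from any $\mathbf u^0\in H\times H$, with $\mathbf p^0=\mathbf r^0=\mathbf q-T_1\mathbf u^0$ and $\mathbf x^0=T_1\mathbf p^0$. For $k\ge0$ it computes

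$$
\begin{aligned}
\rho_k&=\frac{\langle\mathbf r^k,\mathbf x^k\rangle}{\langle\mathbf x^k,\mathbf x^k\rangle},
&\mathbf u^{k+1}&=\mathbf u^k+\rho_k\mathbf p^k,
&\mathbf r^{k+1}&=\mathbf r^k-\rho_k\mathbf x^k,\\[4pt]
\theta_{k+1}&=-\frac{\langle T_1\mathbf r^{k+1},\mathbf x^k\rangle}{\langle\mathbf x^k,\mathbf x^k\rangle},
&\mathbf p^{k+1}&=\mathbf r^{k+1}+\theta_{k+1}\mathbf p^k,
&\mathbf x^{k+1}&=T_1\mathbf r^{k+1}+\theta_{k+1}\mathbf x^k.
\end{aligned}
\tag{6}
$$

If $\mathbf x^k=0$, set $\rho_k=\theta_{k+1}=0$. We shall see that this happens only when $\mathbf u^k$ is already the solution. The stopping test is omitted, since it merely truncates the sequence.

By induction, $\mathbf x^k=T_1\mathbf p^k$ and $\mathbf r^k=\mathbf q-T_1\mathbf u^k$. In particular $\varepsilon(\mathbf u^k)=\|\mathbf r^k\|^2$.

### 3.2 Convergence results

**Proposition 3.1.** *Under the hypotheses of Section 2, $\|I+J\|\le\sqrt{3+\beta^2}$.*

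*Proof.* By (4) and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$
\|(I+J)\mathbf v\|^2
\le\big(\|v_1\|+\|v_2\|\big)^2+\big(\beta\|v_1\|+\|v_2\|\big)^2
\le 2\|\mathbf v\|^2+(\beta^2+1)\|\mathbf v\|^2.\qquad\square
$$

**Proposition 3.2 (Convergence).** *Under the hypotheses of Section 2, for every $\alpha>0$ the system (5) has a unique solution $\mathbf u^*$. For every $\mathbf u^0\in H\times H$ and every $k\ge0$, the iterates (6) satisfy*

$$
\varepsilon(\mathbf u^{k+1})\le\frac{3+\beta^2}{4}\,\varepsilon(\mathbf u^k),
\tag{7}
$$

$$
\|\mathbf u^k-\mathbf u^*\|\le\frac{\sqrt{3+\beta^2}}{1-\beta}\,\varepsilon(\mathbf u^k)^{1/2}.
\tag{8}
$$

*In particular, (1) holds and $\mathbf u^k\to\mathbf u^*$.*

*Proof.* Let $Q_k$ be the orthogonal projection onto $\{\mathbf x^k\}^\perp$, and let $Q_{-1}=I$. The last column of (6) says that

$$
\mathbf r^{k+1}=Q_k\mathbf r^k,\qquad \mathbf x^{k+1}=Q_kT_1\mathbf r^{k+1}.
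$$

Thus $\mathbf r^k=Q_{k-1}\mathbf r^k$ and $\mathbf x^k=Q_{k-1}T_1\mathbf r^k$ for all $k\ge0$. Since $Q_k\mathbf x^k=0$ and $2I-T_1=I+J$, we get

$$
2\mathbf r^{k+1}=Q_k(2\mathbf r^k-\mathbf x^k)=Q_kQ_{k-1}(I+J)\mathbf r^k.
\tag{9}
$$

Orthogonal projections do not increase norms, so Proposition 3.1 gives (7).

Next, $J^2=\operatorname{diag}(A_1S_1,\,S_1A_1)$ has norm at most $\beta$ by (4). By the Neumann series, $I-J^2$ has an inverse of norm at most $1/(1-\beta)$. Since $I-J^2=(I+J)T_1=T_1(I+J)$, the operator $T_1$ is bijective, and $\mathbf u^*=T_1^{-1}\mathbf q$ satisfies

$$
\mathbf u^*-\mathbf u^k=T_1^{-1}\mathbf r^k=(I-J^2)^{-1}(I+J)\mathbf r^k.
\tag{10}
$$

Proposition 3.1 now gives (8). The last assertion follows from $\beta^2\le\beta<1$. $\square$

If $\mathbf x^k=0$, then $\mathbf r^{k+1}=\mathbf r^k$, and (7) forces $\mathbf r^k=0$. So no denominator in (6) vanishes before the solution is reached.

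The result also carries over to problem (2). Put $\varphi^k=(\alpha I+A)^{-1}u_2^k$ and $\varphi^*=(\alpha I+A)^{-1}u_2^*$. Then $\varphi^*$ solves (2), and accretivity gives

$$
\alpha\|\varphi^k-\varphi^*\|\le\|(\alpha I+A)(\varphi^k-\varphi^*)\|\le\|\mathbf u^k-\mathbf u^*\|\longrightarrow0.
$$

## 4 Numerical Values of the Bounds

The algorithm is unchanged, and experiments with it are reported in [2]. This section only evaluates the guaranteed factors for the model problem used there.

Let $H=L^2(R\times B)$, where $R$ is the unit square and $B$ is the unit disc of directions $\omega$. The streaming operator $A=\omega\cdot\nabla_r$ is m-accretive on the domain of functions $\varphi\in H$ with $\omega\cdot\nabla_r\varphi\in H$ and zero inflow trace [5, Chapter XXI].

Take a constant total cross section $\sigma>0$ and isotropic scattering with ratio $0\le c<1$. Then $S=\sigma(I-cP)$, where the angular average $P$ is an orthogonal projection. The spectrum of $S$ is therefore $\{\sigma(1-c),\sigma\}$. The choice $\alpha=\sigma\sqrt{1-c}$ gives

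$$
\beta=\frac{1-\sqrt{1-c}}{1+\sqrt{1-c}}.
$$

| $c$ | $\beta$ | Factor in (1) | Factor in (7) |
|---|---|---|---|
| 0.75 | 1/3 | 5/6 ≈ 0.833 | 7/9 ≈ 0.778 |
| 0.96 | 2/3 | 11/12 ≈ 0.917 | 31/36 ≈ 0.861 |
| 0.99 | 9/11 | 21/22 ≈ 0.955 | 111/121 ≈ 0.917 |

*Table 1: Guaranteed one-step reduction factors for the squared residual.*

Pure scattering, $c=1$, gives $\beta=1$. It lies outside the hypotheses of both the theorem in [2] and Proposition 3.2.

## 5 Conclusion

For $S$ bounded, self-adjoint and uniformly positive definite and $A$ m-accretive, the convergence theorem of [2] reduces to the bound $\|I+J\|^2\le3+\beta^2$ and the identities (9) and (10). The argument needs neither a general convergence theorem for minimal residual methods nor any estimate of the quadratic form of $T_1$. It covers every $\alpha>0$ and every initial guess. The resulting constants improve on those in (1), though they are not claimed to be optimal.
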